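# Identifying and Estimating the Number of Components in a Mixture of Perceptrons with Unknown Output Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olteanu and Rynkiewicz (2008) estimate the number of components in a mixture of perceptrons with additive Gaussian noise, constant mixing probabilities and a fixed architecture. We remove these three assumptions when the input has dimension $d\ge2$. Each expert computes an unknown nonlinear index of the input, and its response has an unknown law depending on that index. The gates are unknown positive functions.

For scalar indices with transversal level sets and output families of infinite rank, we prove that the true number $p$ of experts is minimal among all representations with measurable gates, measurable output laws and $C^1$ indices. This can fail if Lipschitz indices are allowed. For smooth models, a rank larger than $(p-1)(2p-1)$ suffices, and this bound is exact. Under smoothness and linear independence conditions, we extend the identification to indices of any dimension $r<d$. Under a condition of the same kind, with known $r$ and recurrent inputs, we construct a strongly consistent estimate of $p$ which fits no network and needs no upper bound on $p$.

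## 1 Introduction

Many time series move between a few regimes, each with its own nonlinear dynamics. A mixture of multilayer perceptrons assigns one network to each regime, and the first quantity to determine is the number of networks. Olteanu and Rynkiewicz (2008) use a penalized likelihood for this purpose. They ask for extensions to input-dependent mixing probabilities and to an unknown number of hidden units. They also observe, about a laser series, that there is no way to check that their parametric model is correct. This matters, because a Gaussian mixture can use extra components to imitate a skewed or level-dependent noise.

We ask whether the number of regimes can be recovered without a model for the noise. We keep one feature of a perceptron: it compresses several inputs into fewer outputs. The response of a regime may depend on these outputs and on the noise in an unknown, non-additive way.

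Earlier results use more structure. Likelihood methods for gated experts assume parametric families (Olteanu and Rynkiewicz, 2011; Mendes, 2026), and the single-index mixtures of Xiang and Yao (2016) have a linear index and Gaussian components. Unknown error laws are allowed by Kitamura and Laage (2018), Ma et al. (2021) and Aragam and Yang (2023). Their identification comes from the errors being additive and independent of the input, which also lets them treat a scalar input. Another approach requires a known variable that is excluded from every component. The number of components is then related to the rank of a matrix or an operator (Henry, Kitamura and Salanié, 2014; Kasahara and Shimotsu, 2014; Kwon and Mbakop, 2021).

Here each regime ignores its own directions of the input space. These directions are unknown and vary from point to point. We show that, under the conditions of Section 2, this is enough for identification. In smooth models with strongly identifiable output families, the number of regimes is given by the growth rate of a sequence of ranks.

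Section 2 contains the identification theorems and the estimate. Section 3 checks their hypotheses for perceptrons. Section 4 gives the exact rank threshold and the counterexample with Lipschitz indices. The conclusion lists the remaining questions.

## 2 The number of components in a mixture of nonlinear index models

**The model: definition and regularity conditions**

We observe $(Z_t,Y_t)\in\mathbb R^d\times\mathbb R$. The response $Y_t$ is adapted to a filtration $(\mathcal F_t)$, and $Z_t$ is $\mathcal F_{t-1}$-measurable. The main example is $Z_t=(Y_{t-1},\dots,Y_{t-d})$. When $Z_t=x$ lies in a nonempty open set $W$, the law of $Y_t$ given $\mathcal F_{t-1}$ is

$$
P(x)=\sum_{i=1}^{p_0}\pi_i(x)\,K_i\big(F_i(x)\big),\tag{1}
$$

where

- the *gates* $\pi_i$ are nonnegative Borel functions with sum one;
- the *indices* $F_i:W\to\mathbb R^r$ have a common dimension $1\le r<d$;
- the *output family* $K_i$ is a Borel family of probability laws $K_i(\theta)$, defined for $\theta$ in an open set $\Theta_i\supset F_i(W)$.

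The model of Olteanu and Rynkiewicz has $r=1$, constant gates and $K_i(\theta)=\mathcal N(\theta,\sigma_i^2)$.

Let $H$ be the complex space $L^2(\mathcal N(0,1))$, regarded as a real Hilbert space. We identify a finite signed measure with its characteristic function in $H$. This map is linear and injective, and probability laws have norm at most one. The model is *smooth* if the gates, the indices and the maps $K_i:\Theta_i\to H$ are $C^\infty$.

Our basic hypothesis is the following.

**(HT)** *The gates are positive. On a dense open set $W_0\subset W$, the $F_i$ are $C^1$, each $dF_i$ has rank $r$, and the spaces $\ker dF_i(x)$ are pairwise distinct.*

A condition of this kind is needed, since two experts with constant gates and the same index can be merged. The restriction $r<d$ is also needed, since one expert with $F(x)=x$ represents every conditional law.

A *representation with $q$ experts* is an identity

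$$
P(x)=\sum_{j=1}^{q}\pi'_j(x)\,K'_j\big(F'_j(x)\big)\quad\text{for almost every }x\in W,\tag{2}
$$

of the form (1), with the same $r$. It need not satisfy (HT) or any of the independence conditions below.

We say that (2) *contains the true indices* if every point of a dense open subset of $W$ has a neighborhood on which
$$F'_{j(i)}=h_i\circ F_i,\qquad i=1,\dots,p_0,$$
with distinct labels $j(i)$ and diffeomorphisms $h_i$. This implies $q\ge p_0$. The $h_i$ cannot be avoided, because they can be absorbed into the output families.

**Identification with a scalar index**

For $r=1$, infinite rank is meant in the following sense.

**(HI)** *No $K_i$ maps a set of positive Lebesgue measure into a finite-dimensional space.*

This holds when the laws $K_i(\theta)$, $\theta\in\Theta_i$, are linearly independent. That is the classical condition for identifying finite mixtures from a *known* family (Yakowitz and Spragins, 1968). No independence between different families is required, and they may coincide.

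**Theorem 1.** *Let $r=1$ and assume (HT) and (HI). Every representation (2) whose indices are $C^1$ on a dense open subset of $W$ contains the true indices. In particular, it has at least $p_0$ experts.*

The gates and output families are only assumed measurable, in both (1) and (2).

**Proof of Theorem 1**

We first reduce to a relation in the plane. The boundary of a closed set is nowhere dense. Hence every point of a dense open subset of $W_0$ has a neighborhood on which:

- all the indices in (1) and (2) are $C^1$;
- each index is constant or has a nowhere vanishing differential;
- the differentials of two nonconstant indices are proportional everywhere or nowhere.

Group the nonconstant indices with proportional differentials into classes. On a smaller neighborhood, the members of class $c$ are diffeomorphic functions of one representative $u_c$. Put the terms with a constant index in one further class, possibly empty. As its representative, take a linear function whose differential at the given point is independent of each of the others.

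By (HT), the true indices lie in different classes. If the conclusion fails, then near one of these points some $F_i$ is alone in its class. Call this class $1$, and take $u_1=F_i$.

On a generic two-dimensional direction, the covectors $du_c$ remain pairwise independent. By Fubini's theorem, (2) holds almost everywhere on almost every plane of that direction. We can therefore choose a small closed disc $D$ in such a plane, on which every map $(u_c,u_{c'})$, $c\ne c'$, is injective with nonvanishing Jacobian. Subtracting (2) from (1) gives

$$
\sum_c\ \sum_{a=1}^{m_c}w_{ca}(x)\,G_{ca}\big(u_c(x)\big)=0\tag{3}
$$

on a Borel set $A\subset D$ of positive area. The weights $w_c=(w_{ca})_a$ are Borel, the $G_{ca}$ are bounded Borel maps into $H$, and $\sum_c m_c=p_0+q$. Moreover $m_1=1$, $w_{11}=\pi_i>0$ and $G_{11}=K_i$.

We show that (3) contradicts (HI). The use of averages along level curves goes back to Vitushkin and Henkin (1967). The last step resembles the rank bounds for design matrices of Barak et al. (2011). The first two steps are needed because our weights are arbitrary.

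Let $\lambda_{c,\theta}$ be the co-area measure on $D\cap\{u_c=\theta\}$, so that $|S|=\int\lambda_{c,\theta}(S)\,d\theta$ for Borel sets $S\subset D$. These measures have uniformly bounded mass.

*Step 1: removing redundant weights.* Suppose there are a class $c$ and a Borel field of unit vectors $\xi(\theta)\in\mathbb R^{m_c}$ such that $\xi(u_c(x))\cdot w_c(x)=0$ on a subset of $A$ of positive area. Replace $A$ by this subset. Multiply the vectors $w_c$ and $(G_{ca})_a$ by a Borel orthogonal matrix, depending on $\theta$, whose last row is $\xi(\theta)$. This preserves (3) and makes the last weight zero, so $m_c$ decreases by one.

This never happens for $c=1$, and the procedure stops after finitely many steps. Discard the empty classes. For each remaining $c$ and almost every $\theta$, we then have

$$
\lambda_{c,\theta}\{x\in A:\xi\cdot w_c(x)=0\}=0\quad\text{for all unit vectors }\xi.\tag{4}
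$$

Indeed, the pairs $(\theta,\xi)$ violating (4) form a Borel set. If its projection had positive measure, the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) would give a Lebesgue measurable selection $\xi(\theta)$. After a change on a null set, this would allow a further reduction.

*Step 2: a subset with uniform bounds.* Put
$$
\varphi_{c,M}(\theta)=\sup_{|\xi|=1}\lambda_{c,\theta}\{x\in A:|\xi\cdot w_c(x)|<1/M\}.
$$
The quantity under the supremum is lower semicontinuous in $\xi$, so $\varphi_{c,M}$ is Borel. It decreases to zero as $M\to\infty$ whenever (4) holds. Otherwise, a convergent subsequence of nearly maximizing vectors and the reverse Fatou lemma would contradict (4).

Choose $\delta>0$ with $\delta\sum_c|u_c(D)|<|A|/2$. For large $M$, the set
$$
A_0=\{x\in A:\ |w_c(x)|\le M\text{ and }\varphi_{c,M}(u_c(x))\le\delta/2\text{ for all }c\}
$$
has area larger than $|A|/2$.

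Obtain $A_{s+1}$ from $A_s$ by removing every level set $\{u_c=\theta\}$ for which $\lambda_{c,\theta}(A_s)<\delta$. Each level set causes a loss at most once, so the total area lost is at most $\delta\sum_c|u_c(D)|$. Thus $A_\infty=\bigcap_s A_s$ has positive area.

A level set which meets $A_\infty$ meets every $A_s$, and hence $A_\infty$, in measure at least $\delta$. So
$$B_c:=u_c(A_\infty)=\{\theta:\lambda_{c,\theta}(A_\infty)\ge\delta\}$$
is a Borel set of positive measure. For $\theta\in B_c$ and $|\xi|=1$, the definition of $A_0$ gives

$$
\int_{A_\infty}(\xi\cdot w_c)^2\,d\lambda_{c,\theta}\ge\frac{\delta}{2M^2}.\tag{5}
$$

*Step 3: compactness.* Define
$$
S_c:L^2(B_c;\mathbb R^{m_c})\to L^2(A_\infty),\qquad S_cg=w_c\cdot(g\circ u_c).
$$
This operator is bounded, and $S_c^*S_c$ is invertible by (5). For $c\ne c'$, use $(u_c,u_{c'})$ as coordinates. Then $S_c^*S_{c'}$ is an integral operator with kernel
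$$
\frac{\mathbf 1_{A_\infty}\,w_c\,w_{c'}^{T}}{|\det(du_c,du_{c'})|}.
$$
The kernel is bounded and has bounded support, so the operator is compact.

Let $S(g_c)_c=\sum_cS_cg_c$. Then $S^*S$ is the sum of an invertible operator and a compact one. Hence $\ker S$ is finite-dimensional.

By (3), the family $(\langle G_{ca},e\rangle)_{c,a}$ belongs to $\ker S$ for every $e\in H$. The bounded map $e\mapsto\langle K_i,e\rangle\in L^2(B_1)$ therefore has a kernel $H_0$ of finite codimension. Since $H_0$ is separable, $K_i(\theta)\in H_0^\perp$ for almost every $\theta\in B_1$. This contradicts (HI). $\blacksquare$

**Identification with a vector index**

An expert may have several outputs, for instance a mean and a variance. For smooth families, we use either of the following conditions.

**(A1)** *The spaces $J_i(\theta)=\operatorname{span}\{\partial^\alpha K_i(\theta):\alpha\in\mathbb N^r\}$, taken at finitely many distinct points $\theta$, always form a direct sum.*

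**(A2)** *For every $\ell$, the vectors $\partial^\alpha K_i(\theta)$, $|\alpha|\le\ell$, are linearly independent for a dense set of $\theta$.*

Condition (A2) is a form, at all orders, of the strong identifiability of Chen (1995). Its dense set is automatically open. For $r=1$ it follows from (HI): if the derivatives were dependent throughout an interval, then $K_i$ would solve a monic linear differential equation on a subinterval, and would span a finite-dimensional space there.

**Theorem 2.** *Let $1\le r<d$. Assume that (1) is smooth, that (HT) holds, and that each $K_i$ satisfies (A1) or (A2). Then every smooth representation (2) contains the true indices, so $q\ge p_0$.*

*If $q=p_0$, then near every point of a dense open set, after relabeling,*

$$
\pi'_i\;K'_i\circ F'_i=\pi_i\,(K_i+M_i)\circ F_i,\qquad \sum_{i=1}^{p_0}\pi_i\;M_i\circ F_i=0,\tag{6}
$$

*where the $M_i$ are smooth families of signed measures.*

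*Suppose in addition that*

**(HG)** *on every open subset of $W$, a relation $\sum_i\pi_i\;m_i\circ F_i=0$ with smooth real functions $m_i$ forces every $m_i\circ F_i$ to vanish.*

*Then every smooth representation with $p_0$ experts has, at each $x\in W$, the same pairs $\big(\pi_i(x),K_i(F_i(x))\big)$ as (1), up to their order.*

The description (6) is exact. Any smooth solution of its second equation gives a local representation, provided each $K_i+M_i$ is a positive measure with smooth positive mass. Constant gates violate (HG) when $p_0\ge2$. Section 3 shows that almost every sufficiently wide gating network satisfies it.

**Proof of Theorem 2**

We remove the experts one at a time by differentiating along their fibers. Diaconis and Shahshahani (1984) use this device for ridge functions. Here the vector fields do not commute, so operators of higher order are needed.

Call *$F$-term* a finite sum $\sum_aw_a\;G_a\circ F$, where the $w_a$ are smooth real functions and the $G_a$ are smooth maps into $H$. A linear differential operator with smooth coefficients maps $F$-terms to $F$-terms.

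We shall use one elementary observation. Given a smooth vector field $V$ and a smooth $\mathbb R^m$-valued function $w$, there are a nonempty open subset of their domain and an operator

$$
L=V^s-\sum_{j<s}c_jV^j,\qquad s\le m,\tag{7}
$$

with smooth real coefficients, such that $Lw=0$ on this subset. To see it, take the largest $s$ for which $w,Vw,\dots,V^{s-1}w$ are independent at some point, and express $V^sw$ in terms of them near that point.

**Lemma 1.** *Let $U\subset W_0$ be open and let $v_0=\sum_\alpha a_\alpha\,(\partial^\alpha K_i)\circ F_i$ be a finite sum with smooth coefficients. For $1\le k\le N$, let $v_k$ be an $E_k$-term, where $E_k$ is a smooth map of constant rank and $\ker dE_k\not\subset\ker dF_i$ at every point of $U$. If $v_0+\dots+v_N=0$ on $U$, then $v_0=0$ on $U$.*

*Proof.* We use induction on $N$, the case $N=0$ being clear. Suppose $v_0$ is nonzero somewhere. Shrink $U$ so that $v_0$ vanishes nowhere and there is a smooth vector field $V$ with $dE_N(V)=0$ and $dF_i(V)\ne0$.

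Apply (7) to the vector of weights of $v_N$. Since $V$ annihilates functions of $E_N$, we have $Lv_N=0$ on a smaller open set $U'$. The induction hypothesis, applied to $Lv_0+\dots+Lv_{N-1}=0$, gives $Lv_0=0$ on $U'$.

Assume (A1). Along an integral curve of $V$, the map $v_0$ solves a monic linear equation of order $s$ with scalar coefficients. Its values thus span at most $s$ dimensions. On a short arc, however, $F_i$ is injective, so these values are nonzero vectors of spaces $J_i(\theta)$ with distinct $\theta$. This contradicts (A1).

Assume (A2). Let $\ell$ be the largest order of a coefficient $a_\alpha$ that is not identically zero on $U'$. Write $Lv_0=\sum_\beta b_\beta\,(\partial^\beta K_i)\circ F_i$. The chain rule gives
$$
\sum_{|\beta|=\ell+s}b_\beta\eta^\beta=\big(\eta\cdot dF_i(V)\big)^s\sum_{|\alpha|=\ell}a_\alpha\eta^\alpha .
$$
This polynomial in $\eta$ is nonzero on a nonempty open subset of $U'$. Since $F_i$ is an open map there, the image of this subset contains a point where the derivatives of $K_i$ up to order $\ell+s$ are independent. Hence $Lv_0\ne0$, a contradiction. $\square$

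We return to the theorem. Every point of a dense open subset of $W_0$ has a neighborhood on which:

- each $F'_j$ has constant rank;
- each $\pi'_j$ is positive or identically zero;
- each inclusion $\ker dF'_j\subset\ker dF_i$ holds everywhere or nowhere.

Subtract (2) from (1) and apply Lemma 1 with $v_0=\pi_i\,K_i\circ F_i$, which vanishes nowhere. By (HT), some $j$ with $\pi'_j>0$ must satisfy $\ker dF'_j\subset\ker dF_i$. Since $dF'_j$ has rank at most $r$, the kernels are equal. Thus $F'_j=h_i\circ F_i$ locally, with $h_i$ a diffeomorphism. By (HT), different $i$ give different $j$.

Now let $q=p_0$ and relabel so that $j(i)=i$. Let $V$ be tangent to the fibers of $F_i$. Divide the difference of (1) and (2) by $\pi'_i$ and apply $V$. The $i$th term of (2) disappears, and the $i$th term of (1) becomes $V(\pi_i/\pi'_i)\,K_i\circ F_i$. By Lemma 1, $V(\pi_i/\pi'_i)=0$.

It follows that $\pi'_i=\pi_i\;c_i\circ F_i$ locally, for a smooth function $c_i$. This is (6), with $M_i=c_i\,K'_i\circ h_i-K_i$.

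Under (HG), taking scalar products with each $e\in H$ shows that $M_i\circ F_i=0$. The two unordered lists of weighted laws then agree on a dense set, and everywhere by continuity. Their masses are the gates. $\blacksquare$

**Construction of the penalized criterion**

For a smooth model, let $A_\ell(x)$ be the linear map
$$
(a_\alpha)_{|\alpha|\le\ell}\longmapsto\sum_{|\alpha|\le\ell}a_\alpha\,\partial^\alpha P(x)\in H .
$$
Put $b(\ell)=\binom{\ell+r}{r}$ for $\ell\ge0$, and $b(\ell)=0$ for $\ell<0$. For $q\ge1$, let $\ell_q$ be the least $\ell\ge0$ such that

$$
\sum_{i=0}^{q}b(\ell-i)>q\,b(\ell).\tag{8}
$$

It exists because $b(\ell-i)/b(\ell)\to1$, and it is at least $q$. For $r=1$, $\ell_q=q(q+1)/2$.

After an affine change of the input, suppose that $[0,1]^d\subset W$. The only hypothesis on the input process is recurrence.

**(HR)** *Almost surely, $Z_t$ visits every nonempty open subset of $(0,1)^d$ infinitely often.*

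Let $\Gamma_k=\{0,1/k,\dots,1\}^d$. For $z\in\Gamma_k$, let $\widehat P_k(z)$ be the empirical law of $Y_t$ over the first $8^k$ times at which $Z_t\in[0,1]^d$ and $|Z_t-z|\le2^{-k}$. With $n$ observations, use the largest $k=k(n)$ for which all these laws are available.

Define $\widehat A_\ell(z)$ by replacing $\partial^\alpha P(z)$ with $k^{|\alpha|}\Delta^\alpha\widehat P_k(z)$, where $\Delta^\alpha$ is the forward difference on $\Gamma_k$. Write $s_1\ge s_2\ge\cdots$ for singular values. The estimate $\hat p$ minimizes

$$
T_n(q)=\max_{z\in\Gamma_k\cap[0,1/2]^d}s_{\,q\,b(\ell_q)+1}\big(\widehat A_{\ell_q}(z)\big)+\frac q{\sqrt k}\tag{9}
$$

over the $q\ge1$ with $\ell_q\le k/2$. We set $\hat p=1$ until such $k$ and $q$ exist.

The singular values come from finite Gram matrices, since $\langle\delta_y,\delta_{y'}\rangle=e^{-(y-y')^2/2}$. The tuning is chosen to work under (HR) alone, and we make no claim about its efficiency.

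**Convergence of the penalized estimate**

**Theorem 3.** *Assume that (1) is smooth, that (HT) holds, and that every $K_i$ satisfies (A2). For each $\ell$,*

$$
\sum_{i=0}^{p_0-1}b(\ell-i)\ \le\ \operatorname{rank}A_\ell(x)\ \le\ p_0\,b(\ell),\tag{10}
$$

*where the upper bound holds on $W$ and the lower bound on a dense open subset. In particular,*
$$
p_0=\lim_{\ell\to\infty}\ \binom{\ell+r}{r}^{-1}\max_{x\in W}\operatorname{rank}A_\ell(x).
$$
*If (HR) also holds, then almost surely $\hat p=p_0$ for all large $n$.*

This sequence of ranks is an analogue of the differential dimension polynomial of Kolchin (1964). Counting subspaces through the polynomials that vanish on them is also the idea of Vidal, Ma and Sastry (2005).

**Proof of Theorem 3**

The range of $A_\ell(x)$ lies in the span of the $p_0b(\ell)$ vectors $\partial^\beta K_i(F_i(x))$, $|\beta|\le\ell$. This is the upper bound.

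For the lower bound, take $x\in W_0$ such that the rank of $A_\ell$ is constant near $x$, and such that the derivatives of each $K_i$ up to order $\ell$ are independent at $F_i(x)$. These points form a dense open set. Let $N_i$ be the range of $dF_i(x)^T$. The $N_i$ are distinct subspaces of $\mathbb R^d$ of dimension $r$.

Let $a\in\ker A_\ell(x)$ be nonzero, and regard it as the polynomial $\sum_\alpha a_\alpha\xi^\alpha$. Since the rank is locally constant, $a$ extends to a smooth section of the kernel. This gives an operator $L$ with $LP=0$ near $x$. By Lemma 1,
$$L(\pi_i\,K_i\circ F_i)=0\qquad\text{for each }i.$$

Let $a^{\rm top}$ be the leading homogeneous part of $a$, and evaluate this identity at $x$. The coefficients of the highest derivatives of $K_i$ are those of the polynomial $\eta\mapsto\pi_i(x)\,a^{\rm top}(dF_i(x)^T\eta)$. By independence, $a^{\rm top}$ vanishes on every $N_i$.

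Filtering by degree, we see that $\dim\ker A_\ell(x)$ is at most the dimension of the space of polynomials of degree at most $\ell$ vanishing on the cone $\bigcup_iN_i$. So the rank is at least the dimension of the space of restrictions to this cone of all polynomials of degree at most $\ell$.

For each $j<i$, choose a linear form vanishing on $N_j$ but not on $N_i$, and let $Q_i$ be the product of these $i-1$ forms. The polynomials $Q_iQ$ with $\deg Q\le\ell-i+1$ vanish on $N_1,\dots,N_{i-1}$. Their restrictions to $N_i$ span a space of dimension $b(\ell-i+1)$. Summing over $i$ proves (10).

We turn to the estimate. The visit times used in $\widehat P_k(z)$ are predictable and, by (HR), finite. At these times the variables $\delta_{Y_t}-P(Z_t)$ are martingale differences in $H$, of norm at most $2$.

A sum of $m$ Hilbert-valued martingale differences bounded by $c$ has norm at least $u$ with probability at most $2\exp(-u^2/(2mc^2))$ (Pinelis, 1994, Theorem 3.5). Our average therefore exceeds $2^{-k}$ in norm with probability at most $2\exp(-2^k/8)$. Since $P$ is Lipschitz on the cube, the Borel–Cantelli lemma gives
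$$
\max_{z\in\Gamma_k}\|\widehat P_k(z)-P(z)\|=O(2^{-k})\quad\text{almost surely.}
$$
For fixed $\ell$, it follows that
$$\|\widehat A_\ell(z)-A_\ell(z)\|=O(k^{-1}+k^\ell2^{-k})=O(k^{-1}),$$
uniformly over the points in (9). The same bound holds for the differences of singular values, and $k(n)\to\infty$ by (HR).

The upper bound in (10) gives $T_n(p_0)=p_0/\sqrt k+O(1/k)$. For all $q>p_0$, we have $T_n(q)\ge(p_0+1)/\sqrt k$. Thus $\hat p$ eventually does not overestimate $p_0$.

For $q<p_0$, (8) and (10) show that $s_{\,qb(\ell_q)+1}(A_{\ell_q}(x))>0$ on a dense open set. This function is continuous, so $\liminf_n T_n(q)>0$. Since $T_n(p_0)\to0$, the estimate eventually does not underestimate $p_0$ either. $\blacksquare$

## 3 Mixtures of multilayer perceptrons

Let $W=\mathbb R^d$, and let each $F_i$ be a perceptron with hyperbolic tangent hidden units and $r<d$ linear outputs. Depths, widths and weights are unknown and unrestricted. The gates are positive. We examine the hypotheses in turn.

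**Hypothesis (HT).** The indices are analytic, so (HT) holds as soon as its rank conditions hold at one point. With one hidden layer of at least $r$ units per expert, this is true for almost all weights. Indeed, the conditions at $x=0$ say that an analytic function of the weights is nonzero. They are met by $F_i(x)=\tanh(B_ix)$, taken coordinatewise, when the $B_i$ have rank $r$ and distinct kernels.

Networks with rectified linear units are $C^1$ on a dense open set, so Theorem 1 allows them too. For the conclusion $q\ge p_0$, it is enough that (HT) hold on one small ball.

**Hypotheses (HI), (A1) and (A2).** The following families are covered. Neither the family nor its type has to be known.

- *Additive noise*, $Y=\theta+\varepsilon$, with any law $\nu$ for $\varepsilon$. The family $e^{\mathrm i\omega\theta}\hat\nu(\omega)$ is smooth in $H$. Its members are independent because $\hat\nu\neq0$ near zero. Hence (HI) and (A2) hold, without any density or moment condition.
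- *Transformed responses*, $Y=T(\theta+\varepsilon)$, with $T$ Borel and injective. Taking images under $T$ preserves linear independence, so (HI) holds. The family is smooth if $\varepsilon$ has a smooth density with integrable derivatives.
- *One-parameter exponential families* $K(\theta)\propto e^{\theta S(y)}\mu(dy)$ on an open parameter interval, where $S$ is not almost everywhere confined to a finite set. They are smooth. They satisfy (HI) because a nonzero real exponential sum has finitely many zeros. Poisson responses are an example.
- *Gaussian laws with mean and log-variance as outputs*, so that $r=2$ and $d\ge3$. Elements of $J_i(\theta)$ are polynomials times the Gaussian density. Comparing their decay at $+\infty$ proves (A1). The heat equation rules out (A2), so Theorem 2 applies to this family but Theorem 3 does not.

**Hypothesis (HR).** Take $Z_t=(Y_{t-1},\dots,Y_{t-d})$, and suppose that $\inf_{i,x}K_i(F_i(x))(I)>0$ for every nonempty open interval $I$. Given any past, an open box is then reached in $d$ steps with probability bounded below, and (HR) follows. Since the indices are bounded, this covers every additive noise with full support.

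In particular, consider the model of Olteanu and Rynkiewicz with at least two lags and perceptrons satisfying (HT). The estimate (9) is strongly consistent. It remains so with arbitrary smooth positive gates, unknown numbers of hidden units and unknown noise laws of full support.

**Hypothesis (HG).** Consider a gating network of the type used by Weigend, Mangeas and Srivastava (1995):
$$
\pi_i=\frac{e^{g_i}}{\sum_le^{g_l}},\qquad g_i(x)=\sum_{j=1}^{\kappa}\gamma_{ij}\tanh(a_j\cdot x+\beta_j).
$$

**Proposition 1.** *Fix smooth indices $F_1,\dots,F_{p_0}$ of dimension $r<d$. Choose $\ell$ such that $\Lambda:=\binom{\ell+d}{d}>p_0b(\ell)$. If $\kappa\ge\Lambda$, then (HG) holds for Lebesgue-almost all $(a,\beta,\gamma)$.*

For such gates, Theorem 2 identifies the probability and the conditional law of every regime.

**Proof of Proposition 1**

Call *jet* the list of derivatives up to order $\ell$ at a point. If (HG) fails, there are a relation, a label $l$ and a rational point $x$ with $m_l(F_l(x))\ne0$. Near $x$,
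$$
g_l=\log\Big(-\sum_{i\ne l}e^{g_i}\,\frac{m_i\circ F_i}{m_l\circ F_l}\Big).
$$
So the jet of $g_l$ is a smooth function of the jets of the other $g_i$ and of all the $m_i$. These have $(p_0-1)\Lambda+p_0b(\ell)<p_0\Lambda$ coordinates. Hence the jet of $(g_1,\dots,g_{p_0})$ at $x$ belongs to a null subset of $\mathbb R^{p_0\Lambda}$ which does not depend on the weights.

The jets at $x$ of the functions $z\mapsto\tanh(a\cdot z+\beta)$ span $\mathbb R^\Lambda$. Indeed, a linear form annihilating them gives homogeneous polynomials $Q_s$ such that
$$\sum_{s\le\ell}Q_s(a)\tanh^{(s)}(a\cdot x+\beta)=0\quad\text{for all }a,\beta.$$
The function $\tanh^{(s)}$ is a polynomial of degree $s+1$ in $\tanh$, so every $Q_s$ is zero.

By analyticity, the jets of the $\kappa$ hidden units span $\mathbb R^\Lambda$ for almost all $(a,\beta)$. The linear map from $\gamma$ to the jet of $(g_i)$ is then onto, so the preimage of a null set is null. We conclude by Fubini's theorem and a countable union over $(x,l)$. $\blacksquare$

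## 4 Some examples

We now show how far the assumptions of infinite rank and of differentiable indices can be weakened. In this section $r=1$.

### 4.1 Output families of finite rank

When the response takes finitely many values, (HI) cannot hold. Let $\rho$ be the least dimension of $\operatorname{span}K_i(I)$, over all $i$ and all nonempty open intervals $I\subset\Theta_i$.

**Theorem 4.** *Assume that (1) is smooth and satisfies (HT).*

1. *If $\rho>(p_0-1)(2p_0-1)$, no smooth representation has fewer than $p_0$ experts.*
2. *If $\rho>p_0(2p_0-1)$, every smooth representation with $p_0$ experts contains the true indices.*

*For every $p_0\ge2$ and $d\ge2$, each statement has a counterexample in which $\rho$ equals the stated bound.*

The proof uses weighted versions of Bol's bound on the rank of a planar web and of Abel's relation on a plane curve. See Pereira and Pirio (2015) for the classical results.

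**Proof of Theorem 4**

Put $N=p_0+q$. For both statements, it is enough to show that $\rho\le N(N-1)/2$ if a smooth representation with $q$ experts does not contain the true indices.

The reduction in the proof of Theorem 1 gives (3) on a disc, now with smooth terms. Discard the empty classes; at least two classes remain. Let $V_c$ be a nonvanishing vector field with $V_cu_c=0$. By (7), on a smaller disc there are monic operators $L_c$ in $V_c$ with $L_cw_c=0$. Composing on the left with a power of $V_c$, we may give $L_c$ order exactly $m_c$.

Let $\mathcal S$ be the space of families $(v_c)$ of smooth real functions on this disc such that

$$
L_cv_c=0\ \text{ for all }c,\qquad\sum_cv_c=0.\tag{11}
$$

For each $e\in H$, the scalar products of $e$ with the class sums in (3) form an element of $\mathcal S$. Its first member is $\pi_i\langle K_i\circ F_i,e\rangle$. Therefore $\rho\le\dim\mathcal S$.

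Fix a point $x$. Let $E_{c,\ell}$ be the space of binary forms of degree $\ell$ annihilated by $(V_c(x)\cdot\nabla)^{m_c}$. Its dimension is at most $m_c$. Under the pairing $(Q,f)\mapsto Q(\partial)f$, its annihilator consists of the forms divisible by $(V_c(x)\cdot\xi)^{m_c}$. These factors are pairwise coprime and $\sum_c m_c=N$. Hence $\sum_cE_{c,\ell}$ has dimension $\min(N,\ell+1)$, and

$$
\dim\Big\{(f_c)\in\bigoplus_cE_{c,\ell}:\ \sum_cf_c=0\Big\}\le\max(N-\ell-1,0).\tag{12}
$$

If all derivatives of order less than $\ell$ of a solution of (11) vanish at $x$, its Taylor terms of degree $\ell$ belong to the space in (12).

For $\ell=N-1$, this space is zero at every point. Differentiate each equation in (11) up to total order $N-1$. The matrix acting on the derivatives of order $N-1$ is then injective, so these derivatives are smooth linear combinations of the lower ones. The derivatives of order at most $N-2$ thus solve a linear differential system along every segment, and their values at $x$ determine the solution. By (12),
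$$
\dim\mathcal S\le\sum_{\ell=0}^{N-2}(N-\ell-1)=\frac{N(N-1)}2 .
$$

For the counterexamples, take $N=2p_0-1$ or $N=2p_0$, and put
$$
R(s)=\prod_{k=1}^N(s-k),\qquad R_x(s)=R(s)-x_1-x_2s .
$$
For $x$ in a small ball $W$ around zero, $R_x$ has simple real roots $F_1(x)<\dots<F_N(x)$ in $(0,N+1)$. Their differentials
$$dF_k=\frac{dx_1+F_k\,dx_2}{R_x'(F_k)}$$
are pairwise independent.

Let $E$ be the span of the polynomials $s^aR(s)^b$ with $a+b\le N-2$. Their degrees are distinct, so $E$ has dimension $M=N(N-1)/2$. On the roots of $R_x$, we have $R(s)=x_1+x_2s$. Hence every $Q\in E$ agrees on these roots with a polynomial of degree at most $N-2$. The coefficient of $s^{N-1}$ in Lagrange's interpolation formula gives

$$
\sum_{k=1}^N\frac{Q(F_k(x))}{R_x'(F_k(x))}=0,\qquad Q\in E.\tag{13}
$$

Since $1\in E$, there is a basis $Q_1,\dots,Q_M$ of $E$ with sum one whose members are positive on $[0,N+1]$: take small perturbations of $1/M$. The laws $K(\theta)=\sum_mQ_m(\theta)\delta_m$ span exactly $M$ dimensions on every subinterval.

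The denominators in (13) alternate in sign. With $w_k=1/|R'_x(F_k)|$, we obtain
$$
\sum_{k\text{ odd}}w_k\;K\circ F_k=\sum_{k\text{ even}}w_k\;K\circ F_k .
$$
Divide by the common total mass. The left side is a smooth model with $p_0$ experts, satisfying (HT), with $\rho=M$. The right side has $p_0-1$ or $p_0$ experts and shares no index with it. $\blacksquare$

### 4.2 Lipschitz indices

Theorem 1 holds on every open cube, however small. It fails if the competing indices are only Lipschitz.

**Proposition 2.** *Consider any finite mixture of hyperbolic tangent perceptrons with constant gates and additive standard logistic noise. On every sufficiently small cube, it has a representation with $2d+1$ experts, equal constant gates and Lipschitz indices.*

**Proof of Proposition 2**

Put $N=2d+1$. There are Lipschitz functions $\phi_1,\dots,\phi_N$ on $[0,1]^d$ such that every continuous function on this cube equals $\sum_kg_k\circ\phi_k$ for some continuous $g_k$ (Kolmogorov, 1957; Fridman, 1967). Let $I$ be a compact interval whose interior contains their ranges.

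The map $(g_k)\mapsto\sum_k g_k\circ\phi_k$ is a bounded linear surjection from $C(I)^N$ onto $C([0,1]^d)$. Such a map between Banach spaces has a continuous right inverse (Bartle and Graves, 1952). Denote it by $S=(S_k)$. We may assume that $S(0)=0$. Choose $\epsilon>0$ such that $\|f\|_\infty\le\epsilon$ implies $\|S_kf\|_\infty\le1/(2N)$ for all $k$.

The logarithm of the logistic density is Lipschitz. So the conditional log-density of the mixture is Lipschitz in $x$, uniformly in $y$. On a small cube, rescaled to $[0,1]^d$, we can therefore write
$$P(x)(dy)=(1+f_y(x))\,\mu(dy),\qquad \mu=P(0),\qquad\|f_y\|_\infty\le\epsilon .$$
Define
$$
K'_k(\theta)(dy)=\Big[1+N\,(S_kf_y)(\theta)-N\!\int(S_kf_{y'})(\theta)\,\mu(dy')\Big]\mu(dy).
$$
The bracket is nonnegative and has mean one, so these are probability laws. Since $\int f_y(x)\,\mu(dy)=0$, we obtain $N^{-1}\sum_kK'_k(\phi_k(x))=P(x)$. $\blacksquare$

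## 5 Conclusion and future work

When the experts compress the input in different directions and their output families satisfy the stated independence conditions, the number of regimes is determined without a model for the noise or for the gates. For scalar indices, $C^1$ regularity of the competing indices suffices and Lipschitz regularity does not. For smooth models with scalar indices, we have found the exact rank required of the output families.

Three questions remain. The estimate uses derivatives of high order, and the optimal sample size is not known. Theorem 3 requires (A2), so it does not cover every model identified by Theorems 1 and 2. Finally, Theorem 2 assumes smooth gates, and we do not know whether measurable gates can be allowed when $r\ge2$.
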